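# The Number of Subgradients Needed to Integrate a Given Convex Function

Claude

*Autonomous unpublished manuscript*

This paper is about the number of subgradients that bring the two extreme solutions of the finite convex integration problem within $\epsilon$ of each other on a convex body of $\mathbb R^n$. For every Lipschitz convex function $f$, we determine this number up to logarithmic factors in the worst case over a uniform neighbourhood of $f$ of radius $O(\epsilon\log(1/\epsilon))$. One algorithm attains it, up to such factors, without knowing $f$. For $f$ itself we find the limit of the normalized number as $\epsilon\to0$, with no smoothness assumption if $n\ne2$, and for $f$ of class $C^2$ if $n=2$.

## 1. Introduction

Let $X=\mathbb R^n$, let $B$ be its closed unit ball, and let $C\subset B$ be a convex body containing $x_0=0$. A convex function $f:X\to\mathbb R$ is accessible through *queries*. A query at $x$ returns some $x^*\in\partial f(x)$, which we do not choose, and no value of $f$. A *sample* is a finite family of pairs from the graph of $\partial f$. One of them, the *root*, is located at $x_0$.

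Consider the lower semi-continuous convex functions that have these subgradients and equal $f(x_0)$ at $x_0$. Lambert, Crouzeix, Nguyen and Strodiot [11] showed that there is a smallest one $f^-$ and a largest one $f^+$. They bounded the *gap* $f^+-f^-$ and observed that larger samples reduce it. This leads to the problem:

$$\text{Find a smallest sample of } f \text{ such that } f^+-f^-\le\epsilon \text{ on } C. \tag{Gap}$$

We denote its size by $N(f,\epsilon)$. The answer depends strongly on $f$. On $C=[0,1]$, the function $x^2/2$ requires about $1/\epsilon$ pairs, whereas four pairs close the gap of $|x-1/2|$ completely. We want the answer for each function, and algorithms that adapt to it. By scaling, we work in the class $\mathcal L$ of $1$-Lipschitz convex functions on $X$. Only queries are counted, not computations.

Our first result, Theorem 4.4, holds for every $f\in\mathcal L$ and is not asymptotic. The second differences of $f$ define a packing quantity $\mathcal K(f,t)$. Let $t\le1/2$ and $\epsilon=\alpha t$, where $\alpha$ depends only on $n$. Up to powers of $\log(1/t)$, $\mathcal K(f,t)$ equals the largest value of $N(g,\epsilon)$ over the $2$-Lipschitz convex functions $g$ within $O(t\log(1/t))$ of $f$ on $C$. A single algorithm reaches the gap $\epsilon$ with $O(\mathcal K(f,t)\log^3(1/t))$ queries. It is thus within a factor $O(\log^3(1/t))$ of the best guarantee available to someone who is told this neighbourhood in advance.

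Our second result, Theorem 7.3, concerns $f$ itself. Set

$$\psi_1(\epsilon)=\epsilon^{-1},\qquad \psi_2(\epsilon)=\epsilon^{-1}\log^2(1/\epsilon),\qquad \psi_n(\epsilon)=\epsilon^{-n/2}\quad(n\ge3).$$

There are constants $\kappa_n\in(0,\infty)$ such that

$$\lim_{\epsilon\to0}\frac{N(f,\epsilon)}{\psi_n(\epsilon)}=\kappa_n\,\Omega(f),\qquad \Omega(f):=\int_C\sqrt{\det D^2f(x)}\,dx .$$

Here $D^2f$ is the Alexandrov Hessian. The formula holds for every $f\in\mathcal L$ if $n\ge3$, and for those of class $C^2$ near $C$ if $n=2$. Under the same assumptions, an algorithm that does not know $f$ comes arbitrarily close to this limit.

The closest earlier estimate is due to Ford [7, Theorem 1.7], in the language of Kantorovich potentials. On a grid of mesh $h$ the indeterminacy is $O(h)$, which corresponds to $O(\epsilon^{-n})$ points. When values are observed, the problem is one of polyhedral approximation. See Dudley [6] and Rote [14] for uniform bounds, Gruber [9] and Böröczky [5] for asymptotic formulas for smooth bodies, and [4] for points fixed in advance. Function-dependent bounds for monotone functions of one variable are given in [8].

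Several of our tools are classical. The cells of Section 3 are Macbeath regions, which are counted in [2] and related to Hilbert geometry in [1]. Our volume estimate uses the logarithmic Laplace transform in the manner of Klartag [10]. The trees of Sections 2 and 4 are built by chaining, and the planar logarithm reflects the critical exponent of branched transport [3].

Sections 2 to 4 lead to the first result and Sections 5 to 7 to the second. The last section treats $X=\mathbb R$. We follow the notation of [12], write $|A|$ for Lebesgue measure, and denote by $c$ positive constants that depend only on $n$.

## 2. Chains

Write pairs as $a=(x_a,x_a^*)$ and the root as $a_0$. Define

$$D(a,y)=f(y)-f(x_a)-\langle x_a^*,y-x_a\rangle\ge0,\qquad D(a,b)=D(a,x_b),$$

$$\omega(a,b)=D(a,b)+D(b,a)=\langle x_a^*-x_b^*,x_a-x_b\rangle .$$

A *chain* is a finite sequence of pairs of the sample. Let $\Delta(a,b)$ be the least sum of $D$ along a chain from $a$ to $b$. Let $\hat\epsilon(a)$ be the least sum of $\omega$ along a chain from $a_0$ to $a$. Then $\Delta(a_0,a)+\Delta(a,a_0)\le\hat\epsilon(a)$.

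We use three facts from [11]:

$$f(x)-f^-(x)=\min_a\,[\Delta(a_0,a)+D(a,x)], \tag{1}$$

$$f^+(x_a)-f(x_a)=\Delta(a,a_0), \tag{2}$$

and, for each subfamily $I$,

$$f^+-f^-\le\max_{a,b\in I}\omega(a,b)+\min_{a\in I}\hat\epsilon(a)\quad\text{on }\operatorname{co}\{x_a:a\in I\}. \tag{3}$$

Formula (1) is the definition of $f^-$ after telescoping. Proposition 4.4 of [11] describes $u=f^+-f$ as the largest solution of $u(x_a)\le D(a,b)+u(x_b)$, $u(x_0)=0$, which gives (2). Inequality (3) combines Propositions 6.2 and 6.4 of [11].

Adding pairs never increases the gap. Moreover $f^-$ is a maximum of affine functions with slopes $x_a^*$, so $f^-\in\mathcal L$ when $f\in\mathcal L$.

To *divide* a link $(a,b)$ into $q$ parts is to query the $q-1$ points that cut $[x_a,x_b]$ into equal segments. Whatever the answers, the sum of $\omega$ along the resulting chain telescopes to $\omega(a,b)/q$.

Set $\ell_1(m)=1$, $\ell_2(m)=\log^2(2m)$, and $\ell_n(m)=m^{1-2/n}$ for $n\ge3$.

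**Lemma 2.1.** *Suppose that $m$ pairs are known and that the points $z_a=x_a+x_a^*$ lie in a ball of radius $L$. With at most $cL^2\ell_n(m)/\epsilon$ queries, all these pairs can be joined to a prescribed one by chains whose $\omega$-sums are at most $\epsilon$.*

**Proof.** We have $\omega(a,b)\le|z_a-z_b|^2/4$, and distinct pairs have distinct $z_a$ by monotonicity. Enclose the ball in a cube. In each occupied dyadic subcube choose a representative pair, taking the prescribed pair in generation $0$. In late generations every pair is a representative.

Link each representative of generation $k\ge1$ to that of the parent cube. There are at most $m_k=\min(2^{nk},m)$ such links, each with $\omega\le w_k=cL^24^{-k}$. We have

$$\Sigma:=\sum_{k\ge1}\sqrt{m_kw_k}\le cL\sqrt{\ell_n(m)} .$$

Put $\epsilon_k=\epsilon\sqrt{m_kw_k}/\Sigma$, so that $\sum\epsilon_k=\epsilon$. Divide each link of generation $k$ into $\lceil w_k/\epsilon_k\rceil$ parts. This takes at most $\sum m_kw_k/\epsilon_k=\Sigma^2/\epsilon$ queries. □

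## 3. Construction of cells

For a convex function $g$, set $\delta_g(x,h)=g(x+h)+g(x-h)-2g(x)$. In this section $t>0$ is fixed, and $G$ is an $L$-Lipschitz convex function such that $\operatorname{dom}G^*$ has an interior point. The set

$$M(x)=\{h:\delta_G(x,h)\le t\}$$

is a symmetric convex body containing $\frac t{2L}B$. We denote its gauge by $\|\cdot\|_x$.

**Lemma 3.1.** *If $y\in x+\frac12M(x)$, then $\frac14M(x)\subset M(y)\subset2M(x)$.*

**Proof.** Subtracting an affine function, assume $G\ge0=G(x)$. Then $G\le t$ on $x+M(x)$. If $h\in\frac12M(x)$, it follows that $\delta_G(y,h)\le2t$, so $h/2\in M(y)$.

Now let $h\in M(y)$ and $w=y-x$. Since $x\pm h/2$ is the midpoint of $y\pm h$ and $x-w$,

$$\delta_G(x,h/2)\le\tfrac12\delta_G(y,h)+\delta_G(x,w)\le t .\qquad\square$$

**Definition 3.2.** Two points $x,y$ are *neighbours* if $y-x\in\frac1{16}M(x)$ or $x-y\in\frac1{16}M(y)$.

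By Lemma 3.1, neighbours always satisfy $y-x\in\frac14M(x)$. Next we introduce

$$\Phi(x)=t\log\int\exp\big((\langle p,x\rangle-G^*(p))/t\big)\,dp .$$

**Lemma 3.3.** *The function $\Phi$ is smooth, convex and $L$-Lipschitz. If $E$ denotes the $t$-subdifferential of $G$ at $x$, then*

$$\big|\Phi(x)-G(x)-t\log|E|\,\big|\le ct,\qquad \langle D^2\Phi(x)h,h\rangle\ge c^{-1}t\|h\|_x^2 .$$

**Proof.** Put $\Gamma(p)=G(x)+G^*(p)-\langle p,x\rangle\ge0$, so that $E=\{\Gamma\le t\}$ is a convex body. Take $x^*\in\partial G(x)$. Since $\Gamma(x^*)=0$,

$$\{\Gamma\le\lambda t\}\subset x^*+\lambda(E-x^*)\qquad(\lambda\ge1). \tag{4}$$

Hence $Z=\int e^{-\Gamma/t}dp$ lies between $|E|/e$ and $c|E|$. As $\Phi(x)=G(x)+t\log Z$, the first estimate follows.

The probability density $e^{-\Gamma/t}/Z$ vanishes outside $LB$. Its mean is $\nabla\Phi(x)$ and its covariance is $tD^2\Phi(x)$.

Let $w$ be the oscillation of $\langle\cdot,h\rangle$ on $E$. Shrink $E$ by the factor $1/4$ towards a maximizer and towards a minimizer of this function. The two copies have probability at least $1/c$, and their values are at least $w/2$ apart. So the variance of $\langle p,h\rangle$ is at least $w^2/c$.

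If $w\le t$, then (4) gives

$$G(x\pm h)-G(x)\mp\langle x^*,h\rangle=\sup_p\,[\pm\langle p-x^*,h\rangle-\Gamma(p)]\le t,$$

so $h/2\in M(x)$. By homogeneity $\|h\|_x\le2w/t$ for all $h$, which proves the second estimate. □

**Lemma 3.4.** *Suppose that no two points of $Y$ are neighbours, and that a measurable set $A$ contains $y+M(y)$ for all $y\in Y$. Then $\#Y\le cL^{n/2}|A|^{1/2}t^{-n/2}$.*

**Proof.** The sets $y+\frac1{144}M(y)$ are disjoint. Indeed, if those of $y$ and $y'$ meet, Lemma 3.1 gives $M(y')\subset8M(y)$, and so $y'-y\in\frac1{16}M(y)$.

By Lemma 3.3, $M(x)$ contains the ellipsoid $\{h:\langle D^2\Phi(x)h,h\rangle\le t/c\}$. Thus $\sqrt{\det D^2\Phi(x)}\ge t^{n/2}/(c|M(x)|)$. By Lemma 3.1, the integral of $\sqrt{\det D^2\Phi}$ over each of the disjoint sets is at least $t^{n/2}/c$.

Finally, $\nabla\Phi$ is injective with values in $LB$, so $\int\det D^2\Phi\le|LB|$. The Cauchy–Schwarz inequality ends the proof. □

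The last lemma explains how a cell is sampled.

**Lemma 3.5.** *Let $M$ be a symmetric convex body, and suppose that $\delta_f(y,h)\le\tau$ for all $h\in M$.*

*i) Two pairs located in $y+\frac12M$ with $x_a-x_b\in sM$ satisfy $\omega(a,b)\le4s\tau$.*

*ii) Let $b$ be a pair of the sample located at $y$, and let $\epsilon\le\tau$. Then $c(\tau/\epsilon)^{n+1}$ queries make the gap at most $\hat\epsilon(b)+\epsilon$ on $y+\frac14M$.*

**Proof.** i) Subtracting an affine function, assume $0\le f\le\tau$ on $y+M$. Subgradients on $y+\frac12M$ then satisfy $|\langle x^*,h\rangle|\le2\tau$ for all $h\in M$.

ii) Choose $u_1,\dots,u_n\in M$ with maximal determinant. Then $M\subset\{\sum s_ju_j:|s_j|\le1\}$. Put $s=\epsilon/(8\tau)$ and tile $X$ by parallelepipeds with edges $su_j/n$. At most $cs^{-n}$ of them meet $y+\frac14M$, and these lie in $y+\frac12M$.

Query their vertices. By i), $\omega\le\epsilon/2$ between the vertices of each parallelepiped, and $\omega\le2\tau$ between a vertex and $b$. Divide the latter links into $\lceil4\tau/\epsilon\rceil$ parts and apply (3). □

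## 4. The complexity of an arbitrary function

For $f\in\mathcal L$ and $t>0$, apply Section 3 to $G=f+\operatorname{dist}(\cdot,C)$, with $L=2$. Write $M_{f,t}(x)$ for the resulting bodies. Let $d(x,y)$ be the least number of steps between neighbours in $C$ that lead from $x$ to $y$. It is at most $1+c/t$.

**Definition 4.1.** For an integer $\rho\ge1$, let $P(\rho)$ be the largest number of points of $C$ at $d$-distance greater than $\rho$ from $x_0$ and from each other. We set

$$\mathcal K(f,t)=1+\max_{\rho\ge1}\rho^2P(\rho).$$

Enlarging the bodies $M_{f,t}(x)$, $x\in C$, can only decrease this quantity. In particular it is nonincreasing in $t$.

**Proposition 4.2.** *Let $f_1\in\mathcal L$ be known. Let $g$ be a finite convex function with $\delta_g(x,h)\le\tau$ for all $x\in C$ and $h\in M_{f_1,t}(x)$. If $\epsilon\le\tau$, the gap of $g$ on $C$ can be made at most $\epsilon$ with*

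$$c\big[(\tau/\epsilon)^{n+1}+(\tau/\epsilon)\log^2(2+1/t)\big]\,\mathcal K(f_1,t)$$

*queries.*

**Proof.** Use the distance $d$ of $f_1$. Let $Y_k\ni x_0$ be a maximal subset of $C$ whose mutual distances exceed $2^k$. Then $\#Y_k\le1+P(2^k)$, and $Y_J=\{x_0\}$ for some $1\le J\le c\log(2+1/t)$.

For $0\le k<J$, join each point of $Y_k\setminus\{x_0\}$ to $Y_{k+1}$ by at most $2^{k+1}$ steps, and query the points visited. Each step has $\omega\le\tau$ by Lemma 3.5 i). Divide it into $\lceil2^{k+2}J\tau/\epsilon\rceil$ parts. The path then has $\omega$-sum at most $\epsilon/(2J)$, so $\hat\epsilon\le\epsilon/2$ on $Y_0$. The number of queries is at most

$$cJ(\tau/\epsilon)\sum_{k<J}4^kP(2^k)\le cJ^2(\tau/\epsilon)\,\mathcal K(f_1,t).$$

The sets $y+\frac14M_{f_1,t}(y)$, $y\in Y_0$, cover $C$. Apply Lemma 3.5 ii) to each of them with tolerance $\epsilon/2$. □

**Proposition 4.3.** *There are $\alpha\in(0,1/2]$ and $c_1>0$, depending only on $n$, with the following property. For every $f\in\mathcal L$ and $t\le1/2$, some $2$-Lipschitz convex function $g$ satisfies*

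$$|g-f|\le c_1t\log(1/t)\ \text{ on }C,\qquad N(g,\alpha t)\ge\mathcal K(f,t)/50 .$$

**Proof.** With $\Phi$ as in Lemma 3.3, define

$$g(x)=\min_{y\in C}\,[\Phi(y)+2|x-y|].$$

This function is convex and $2$-Lipschitz, and equals $\Phi$ on $C$. For $x\in C$, the $t$-subdifferential of $G$ lies in $2B$. It contains $\partial f(x)+\frac t2B$, because $|y-x|\le\operatorname{dist}(y,C)+2$ for all $y$. Lemma 3.3 therefore gives the bound on $|g-f|$.

*Reduction to points of $C$.* Let $\pi(x)$ be a minimizer in the definition of $g(x)$, with $\pi(x)=x$ on $C$. Let $p\in\partial g(x)$, $y=\pi(x)$ and $y'=\pi(x')$.

Since $|p|\le2$, we have $g(x')-\langle p,x'\rangle\ge g(y')-\langle p,y'\rangle$. The same holds for $x$ and $y$. As $x$ minimizes $g-\langle p,\cdot\rangle$, so does $y$. Thus $p\in\partial g(y)$, and $\langle p,y'-y\rangle\le\langle\nabla\Phi(y),y'-y\rangle$. Consequently

$$g(x')-g(x)-\langle p,x'-x\rangle\ge\Phi(y')-\Phi(y)-\langle\nabla\Phi(y),y'-y\rangle\ge c^{-1}t\min\big(\|y'-y\|_y^2,\tfrac14\big).$$

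When $\|y'-y\|_y\le1/2$, the last inequality follows from Lemmas 3.1 and 3.3. Otherwise it follows by convexity along the segment.

Take a sample of $g$ with gap at most $\alpha t$ on $C$, and let $T$ be the image of its points under $\pi$. Fix $\alpha$ small enough, depending only on $n$. By (1), every $x\in C$ is then the end of a sequence $x_0=y_0,y_1,\dots,y_l=x$, with $y_0,\dots,y_{l-1}$ distinct points of $T$, such that

$$\sum_j\lambda_j^2\le128^{-2},\qquad\lambda_j=\|y_{j+1}-y_j\|_{y_j}. \tag{5}$$

*Small distances.* The last step shows that the sets $y+\frac1{128}M(y)$, $y\in T$, cover $C$. By Lemma 3.1, any two points of one such set are neighbours. Hence $P(1)\le\#T$, and $\rho^2P(\rho)\le49\,\#T$ for $\rho\le7$.

*Large distances.* Consider a block of consecutive steps that starts at $y$ and has $\sum\lambda_j\le1/32$. By induction and Lemma 3.1, it stays in $y+\frac1{16}M(y)$, so its ends are neighbours. By (5), any $m$ consecutive steps have $\sum\lambda_j\le\sqrt m/128$. Grouping them greedily into blocks, we see that their ends are at distance at most $1+\sqrt m$.

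Let $\rho\ge8$ and take $P(\rho)$ points as in Definition 4.1. The closed $d$-balls of radius $\rho/2$ around them are disjoint and do not contain $x_0$. Suppose that one of these balls contains $m$ points of $T$. The sequence leading to its centre makes at most $m+1$ steps after its last point outside the ball. Hence $\rho/2<1+\sqrt{m+1}$, and so $m\ge\rho^2/8$. Therefore $\rho^2P(\rho)\le8\,\#T$. □

**Algorithm 1.** The datum is $t\le1/2$, and the target is the gap $\alpha t$.

- **Initialization.** Query $x_0$. Let $s$ be the first of the numbers $t,t/\alpha,t/\alpha^2,\dots$ that is at least $2$.
- **Step.** Apply Proposition 4.2 to $g=f$, taking for $f_1$ the current function $f^-$, with level $3s$, $\tau=8s$ and $\epsilon=\alpha s$.
- **If** $s=t$, **stop**. Otherwise replace $s$ by $\alpha s$ and repeat the step.

*Explanations.* At the beginning of a step, $0\le f-f^-\le s$ on $C$. Put $\phi=\operatorname{dist}(\cdot,C)$. Then $0\le f-f^-\le s+2\phi$ on $X$. For $x\in C$ it follows that

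$$\delta_{f^-}(x,\cdot)\le\delta_f(x,\cdot)+2s,\qquad \delta_f(x,\cdot)\le\delta_{f^-}(x,\cdot)+2\delta_\phi(x,\cdot)+2s .$$

The second inequality justifies the choice $\tau=8s$. The first gives $M_{f,s}(x)\subset M_{f^-,3s}(x)$, whence

$$\mathcal K(f^-,3s)\le\mathcal K(f,s)\le\mathcal K(f,t). \tag{6}$$

We can now state the first main result.

**Theorem 4.4.** *Let $f\in\mathcal L$, $0<t\le1/2$ and $\epsilon=\alpha t$. Let $\mathcal U$ be the set of $2$-Lipschitz convex functions $g$ with $|g-f|\le c_1t\log(1/t)$ on $C$. Then*

$$\tfrac1{50}\,\mathcal K(f,t)\le\max_{g\in\mathcal U}N(g,\epsilon)\le c\log^{n+2}(1/t)\,\mathcal K(f,t).$$

*Whatever subgradients are returned, Algorithm 1 makes the gap of $f$ at most $\epsilon$ on $C$ with at most $c\log^3(1/t)\,\mathcal K(f,t)$ queries.*

**Proof.** The lower bound is Proposition 4.3. If $g\in\mathcal U$, then $|g-f|\le c_1t\log(1/t)+3\phi$ on $X$. So for $x\in C$ and $h\in M_{f,t}(x)$ we have $\delta_g(x,h)\le3t+4c_1t\log(1/t)$. Proposition 4.2 with $f_1=f$ gives the upper bound.

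The algorithm makes at most $c\log(1/t)$ steps. By (6), each takes at most $c\log^2(1/t)\,\mathcal K(f,t)$ queries. □

**Example 4.5.** Let $f=\max_il_i$ be polyhedral and let $C=\{x:l'_j(x)\le0\ \forall j\}$ be a polytope. Let $\mathcal A$ consist of the affine functions $l_i-l_{i'}$ and $l'_j$. On $X$, $\operatorname{dist}(\cdot,C)$ is bounded by a multiple of $\max_j(l'_j)_+$. So for a small $\theta>0$ independent of $t$, two points $x,y\in C$ are neighbours whenever

$$|l(y)-l(x)|\le\tfrac1{16}\big(|l(x)|+\theta t\big)\quad\text{for all }l\in\mathcal A .$$

Thus $C$ splits into $m=O(\log^{\#\mathcal A}(1/t))$ classes of mutual neighbours. Then $P(\rho)\le m$ and $d\le2m$. Algorithm 1 therefore uses only a power of $\log(1/\epsilon)$ queries on this function.

## 5. The quadratic model

For $f=|x|^2/2$, we have $\omega(a,b)=|x_a-x_b|^2$. Accordingly, call $\sum|y_j-y_{j-1}|^2$ the *energy* of a sequence of points.

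Let $T$ be a finite set with a distinguished point, its root. Let $e_T(x)$ be the least energy of a sequence from the root to $x$ with intermediate points in $T$. For a parallelepiped $\Pi$, let $\nu(\Pi,\epsilon)$ be the least size of a rooted set $T$ with $e_T\le\epsilon$ on $\Pi$. Projection onto $\Pi$ does not increase energy, so we may take $T\subset\Pi$. Define $\nu^\partial(\Pi,\epsilon)$ in the same way, except that sequences may start at any point of $\partial\Pi$.

Both quantities are invariant under isometries and under $(\Pi,\epsilon)\mapsto(r\Pi,r^2\epsilon)$. Suppose that $\Pi$ is covered by $\Pi_1,\dots,\Pi_m$, all lying in a ball of radius $L$. Joining their roots by Lemma 2.1 gives

$$\nu(\Pi,(1+\eta)\epsilon)\le\sum_i\nu(\Pi_i,\epsilon)+\frac{cL^2\ell_n(m)}{\eta\epsilon}. \tag{7}$$

Taking cubes of diameter $\sqrt\epsilon$ for the $\Pi_i$, we get $\nu(\Pi,\epsilon)=O(\psi_n(\epsilon))$ for all $n\ge1$. Let $Q_0=[-\frac12,\frac12]^n$.

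**Lemma 5.1.** *For $n\ge2$, the ratio $\nu(Q_0,\epsilon)/\psi_n(\epsilon)$ has a limit $\kappa_n\in(0,\infty)$ as $\epsilon\to0$.*

**Proof.** *The case $n\ge3$.* Cutting $Q_0$ into $k^n$ cubes, (7) gives

$$\nu\big(Q_0,(1+\eta)\delta/k^2\big)\le k^n\big[\nu(Q_0,\delta)+c/(\eta\delta)\big].$$

Letting $k\to\infty$ and using monotonicity in $\epsilon$, we obtain

$$\limsup_{\epsilon\to0}\epsilon^{n/2}\nu(Q_0,\epsilon)\le(1+\eta)^{n/2}\big[\delta^{n/2}\nu(Q_0,\delta)+c\,\delta^{n/2-1}/\eta\big].$$

Take the lower limit as $\delta\to0$, and then let $\eta\to0$. This proves that the limit exists. It is positive because the balls of radius $\sqrt\epsilon$ centred in $T$ cover $Q_0$.

*The case $n=2$.* Cut $Q_0$ into $k^2$ equal squares, and let $Z_k$ be the set of their centres. Consider finite trees drawn with straight edges, rooted at $0$, whose vertices include $Z_k$; crossings and coincident vertices are allowed. For such a tree, let $m$ be the number of edges and $E$ the largest energy of a path from the root. Put $b(k)=\inf mE$. We show that

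$$\limsup_{\epsilon\to0}\frac{\nu(Q_0,\epsilon)}{\psi_2(\epsilon)}\le\inf_{k\ge2}\frac{b(k)}{4\log^2k}\le\liminf_{k\to\infty}\frac{b(k)}{4\log^2k}\le\liminf_{\epsilon\to0}\frac{\nu(Q_0,\epsilon)}{\psi_2(\epsilon)}. \tag{8}$$

For the first inequality, fix $k$ and a tree. Let $J$ be the least integer with $k^{-2J}\le\eta\epsilon$. For $0\le j<J$, put a scaled copy of the tree in each of the $k^{2j}$ squares of side $k^{-j}$. Divide its edges into $\lceil JEk^{-2j}/\epsilon\rceil$ parts. Every point of $Q_0$ is then reached with energy at most $(1+\eta)\epsilon$. The number of points used is at most $J^2mE/\epsilon+O(1/\epsilon)$, and $J\sim\log(1/\epsilon)/(2\log k)$. Let $\eta\to0$.

For the last inequality, take an optimal set $T$ and $k=\lceil\epsilon^{-1/2}\rceil$. Form a tree of least-energy paths in $T$, and attach each point of $Z_k$ as a leaf by its optimal last step. Join $0$ to the root of $T$ by $\lceil1/(\eta\epsilon)\rceil$ equal edges. This gives

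$$b(k)\le(1+\eta)\,\epsilon\,\big[\nu(Q_0,\epsilon)+O(1/\epsilon)\big],$$

and (8) follows.

It remains to bound $b(k)$ from below. Given a tree, fix a root path to each point of $Z_k$. For an edge $\xi$ of length $l_\xi$, let $\theta_\xi$ be the proportion of these paths that use it. Then $\sum\theta_\xi l_\xi^2\le E$, so $\sum\sqrt{\theta_\xi}\,l_\xi\le\sqrt{mE}$.

Let $1/k\le\rho\le1$. The root and the edges with $\theta_\xi>\rho^2$ form a connected set, of length $L_\rho$ say. Its $2\rho$-neighbourhood has area at most $4\rho L_\rho+4\pi\rho^2$. This neighbourhood contains the small square of every point of $Z_k$ within distance $\rho$ of the set. Every other point of $Z_k$ is reached through a length at least $\rho$ of edges with $\theta_\xi\le\rho^2$. Hence

$$1\le4\rho L_\rho+4\pi\rho^2+\rho^{-1}\sum_{\theta_\xi\le\rho^2}\theta_\xi l_\xi .$$

Integration against $d\rho/\rho$ gives $\log k\le2\pi+5\sum\sqrt{\theta_\xi}\,l_\xi$. Thus $\kappa_2\ge1/100$. □

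**Proposition 5.2.** *For $n\ge2$ and every parallelepiped $\Pi$,*

$$\lim_{\epsilon\to0}\frac{\nu(\Pi,\epsilon)}{\psi_n(\epsilon)}=\kappa_n|\Pi|\le\liminf_{\epsilon\to0}\frac{\nu^\partial(\Pi,\epsilon)}{\psi_n(\epsilon)} .$$

*The limit is uniform for $\Pi=H^{1/2}Q_0$, with $H$ in a compact set of positive definite matrices.*

**Proof.** Since $\psi_n(\lambda\epsilon)\sim\lambda^{-n/2}\psi_n(\epsilon)$, Lemma 5.1 gives the limit for all cubes. For fixed $m$ and $\eta$, the last term of (7) is $o(\psi_n)$.

Cover $\Pi$ by finitely many cubes of total volume close to $|\Pi|$. Then (7) bounds the upper limit. Next cover a cube $Q\supset\Pi$ by $\Pi$ and finitely many cubes of total volume close to $|Q|-|\Pi|$. Then (7) bounds the lower limit. Uniformity follows because $\nu(H^{1/2}Q_0,\epsilon)$ is nondecreasing in $H$ and the limit is continuous in $H$.

Now let $T$ be optimal for $\nu^\partial(\Pi,\epsilon)$. In each facet $F$, add a set that is optimal for $\nu(F,\eta\epsilon)$, and join the roots of these sets with energy at most $\eta\epsilon$. This adds $O(\psi_{n-1}(\epsilon))=o(\psi_n(\epsilon))$ points.

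Every boundary point is within $\sqrt{\eta\epsilon}$ of an added point that is reached with energy at most $2\eta\epsilon$. Moving the start of a sequence to that point increases the square root of its energy by at most $\sqrt{\eta\epsilon}$. Therefore

$$\nu\big(\Pi,[2\eta+(1+\sqrt\eta)^2]\epsilon\big)\le\nu^\partial(\Pi,\epsilon)+o(\psi_n(\epsilon)).$$

Let $\eta\to0$. □

We do not know the exact value of $\kappa_n$, but its growth can be determined. Let $\vartheta_n$ be the least density of a covering of $X$ by equal balls.

**Proposition 5.3.** *For $n\ge3$, we have $\vartheta_n\le\kappa_n|B|\le4e^{13/2}n\,\vartheta_n$. Consequently $\kappa_n^{2/n}\sim n/(2\pi e)$ as $n\to\infty$.*

**Proof.** The lower bound is the covering argument of Lemma 5.1. For the upper bound, let $T_j$, $0\le j\le J$, be the set of centres of a smallest covering of $Q_0$ by balls of radius $2^j\rho$. Then $\#T_j\sim\vartheta_n/(|B|2^{jn}\rho^n)$ as $\rho\to0$.

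Join each point of $T_j$, $j<J$, to a nearest point of $T_{j+1}$ by $n6^j$ equal steps. This uses at most $(4n+o(1))\#T_0$ points, and energy at most $12\rho^2/n$ along each path. By Lemma 2.1, the points of $T_J$ are joined to one of them with energy at most $\rho^2/n$ by $c2^{-J(n-2)}\rho^{-n}$ further points.

Thus $e_T\le(1+13/n)\rho^2$ on $Q_0$. Let $\rho\to0$ and then $J\to\infty$. The last assertion follows from Stirling's formula and Rogers' bound $\vartheta_n=O(n\log n)$ [13]. □

## 6. The asymptotic lower bound

Write $|h|_H^2=\langle Hh,h\rangle$. We use Alexandrov's theorem in the following form [15, Theorem 14.25]. For almost every $x$, there is a positive semidefinite matrix $D^2f(x)$ such that all subgradients at $y$ satisfy

$$y^*=\nabla f(x)+D^2f(x)(y-x)+o(|y-x|).$$

At such a point, which we call *regular*, uniformly for pairs located within $O(r)$ of $x$,

$$D(a,b)=\tfrac12|x_a-x_b|^2_{D^2f(x)}+o(r^2)\qquad(r\to0). \tag{9}$$

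Moreover $\operatorname{tr}D^2f$ is the absolutely continuous part of the distributional Laplacian. Hence

$$\int_C\operatorname{tr}D^2f\le c\qquad(f\in\mathcal L). \tag{10}$$

**Lemma 6.1.** *Let $W$ be a cube with $x_0\notin W$, let $H$ be positive definite, and let $\beta\ge0$. Suppose that $D(a,b)\ge\frac12|x_a-x_b|_H^2-\beta$ for all pairs of the graph of $\partial f$ located in $W$. If a sample has gap at most $\epsilon$ on $W$ and has $m$ pairs in $W$, then*

$$m\ge\nu^\partial\big(H^{1/2}W,\ \epsilon+2(m+1)\beta\big).$$

**Proof.** Let $x\in W$, and add to the sample a pair $a$ located at $x$. By (1) and (2), $\Delta(a_0,a)+\Delta(a,a_0)\le\epsilon$. Take two optimal chains without repetitions.

Let $(u,v)$ be a link with $x_u\notin W$ and $x_v\in W$. Let $w$ be a pair at the point where $[x_u,x_v]$ enters $W$. By monotonicity along the segment,

$$D(u,v)-D(u,w)-D(w,v)=\langle x_w^*-x_u^*,x_v-x_w\rangle\ge0,$$

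so $D(u,v)\ge D(w,v)$. Also $D(v,u)\ge D(v,w)$, because $D(v,\cdot)$ is convex and minimal at $x_v$.

We may therefore cut the first chain at its last entry into $W$, and the second at its first exit, without increasing their sums. We obtain two sequences between $\partial W$ and $x$. Each has at most $m+1$ steps, and its intermediate points are sample points in $W$. One of them has $H$-energy at most $\epsilon+2(m+1)\beta$. □

**Proposition 6.2.** *Let $f\in\mathcal L$. Suppose that $n\ge3$, or that $n=2$ and $f$ is $C^2$ near $C$. Then $\liminf_{\epsilon\to0}N(f,\epsilon)/\psi_n(\epsilon)\ge\kappa_n\Omega(f)$.*

**Proof.** Let $n=2$. Choose finitely many disjoint squares $W_j\subset C\setminus\{x_0\}$, and positive definite matrices $H_j\le D^2f$ on $W_j$, such that $\sum|W_j|\sqrt{\det H_j}$ is as close to $\Omega(f)$ as we wish. Apply Lemma 6.1 with $\beta=0$, and then Proposition 5.2.

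Let $n\ge3$. Take optimal samples along a sequence $\epsilon\to0$ that realizes the lower limit. For an integer $R$, let $m_\epsilon(x)$ be the number of pairs in $W=x+R\sqrt\epsilon\,Q_0$. Then

$$\int m_\epsilon(x)\,dx=R^n\epsilon^{n/2}N(f,\epsilon).$$

Let $x\ne x_0$ be a regular interior point of $C$ at which $H=D^2f(x)$ is positive definite. By (9), Lemma 6.1 applies with $\beta=o(\epsilon)$. Considering subsequences on which $m_\epsilon(x)$ is bounded, we get for each $\eta>0$

$$\liminf m_\epsilon(x)\ge\nu^\partial\big(H^{1/2}Q_0,(1+\eta)R^{-2}\big).$$

By Proposition 5.2, $\liminf_{R\to\infty}R^{-n}\liminf_\epsilon m_\epsilon(x)\ge\kappa_n\sqrt{\det H}$. Two applications of Fatou's lemma finish the proof. □

## 7. An asymptotically optimal algorithm

The algorithm places copies of the quadratic model where $f$ appears quadratic, and repairs the result elsewhere. We need one lemma for each operation.

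**Lemma 7.1.** *Let $W$ be a cube, let $H$ be positive definite, and let $\beta\ge0$. Suppose that $D(a,b)\le\frac12|x_a-x_b|_H^2+\beta$ for all pairs of the graph located in $W$. Let $T\subset W$ consist of $m$ sample points, with root pair $o$, and assume that $e_T\le\delta$ on $W$ for the norm $|\cdot|_H$. If the $H$-ball of radius $2\sqrt\delta$ around $x$ lies in $W$, then*

$$f^+(x)-f^-(x)\le\hat\epsilon(o)+\delta+2m\beta .$$

**Proof.** By (1), $f(x)-f^-(x)\le\Delta(a_0,o)+\delta/2+m\beta$. To bound $f^+$, consider

$$\chi(y)=e_T(y)-|y-x|_H^2=\min_{p\in T}\big[e_T(p)+|p-y|_H^2-|x-y|_H^2\big].$$

This is a minimum of affine functions of $y$. It is nonnegative at $x$ and negative on the boundary of the ball. So it attains its maximum inside the ball, and this maximum is at most $\delta$.

At a maximizer, zero is a convex combination of the active gradients. This gives weights $t_p$ with $x=\sum t_pp$ and

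$$\sum t_p\big[e_T(p)+|p-x|_H^2\big]=\max\chi\le\delta .$$

For a pair $a$ at $x$, we have $\sum t_pf(p)-f(x)=\sum t_pD(a,p)$. By (2) and the convexity of $f^+$, it follows that $f^+(x)-f(x)\le\Delta(o,a_0)+\delta/2+m\beta$. Add the two bounds. □

**Lemma 7.2.** *Let $n\ge3$, $f\in\mathcal L$ and $\epsilon\le1$. Let $A\subset2B$ be a nonempty union of cubes of a grid of mesh at least $\sqrt\epsilon$. The gap on $A$ can be made at most $\epsilon$ with $c|A|^{1/2-1/n}\epsilon^{-n/2}$ queries.*

**Proof.** Put $A_t=A+2\sqrt t\,B$. We descend through the levels $t=4^k\epsilon$, maintaining $f-f^-\le t$ on $A_t$. At the level $t\in[24,96)$, the root alone ensures this.

Let $\phi$ be a $50$-Lipschitz convex function equal to $|x|^2/2$ on $50B$. At level $t>\epsilon$, apply Section 3 to $G=f^-+\phi$. For $y\in A_{t/4}$ we have $M(y)\subset\sqrt t\,B$. Hence $y+M(y)\subset A_t$, and $\delta_f(y,\cdot)\le3t$ on $M(y)$.

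Let $Y$ be a maximal subset of $A_{t/4}$ containing no two neighbours. By Lemma 3.4, $1+\#Y\le c|A_t|^{1/2}t^{-n/2}$. Query $Y$, and join it to the root by Lemma 2.1 with tolerance $t/8$. Then apply Lemma 3.5 ii) at each point of $Y$, also with tolerance $t/8$. The gap is now at most $t/4$ on $A_{t/4}$.

This level takes at most $c|A_t|^{1/2-1/n}t^{-n/2}$ queries. Since $|A_t|\le c(t/\epsilon)^{n/2}|A|$, the total is bounded by a convergent geometric series, which gives the claim. □

**Algorithm 2.** The data are a small $\epsilon$ and parameters $\gamma\in(0,1/2)$, $\Lambda>1$ and $R\ge4\gamma^{-3/2}$. If $n\ge3$, put $r=R\sqrt\epsilon$. If $n=2$, put $r=1/\log(1/\epsilon)$ and $\Lambda=\infty$. Below, $Q$ ranges over the cubes of the grid $r\mathbb Z^n$ that meet $C$.

- **Step 1.** Query $x_0$ and the vertices of the cubes. For each $Q$, form the matrix of difference quotients of the subgradients along the $n$ edges at one vertex. Project it onto the positive semidefinite symmetric matrices and add $\gamma I$. Call the result $H_Q$.
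- **Step 2.** If $\|H_Q\|\le\Lambda$, let $Q'$ be the concentric cube of side $(1+\gamma)r$. Query a smallest rooted set $T_Q\subset Q'$ with $e_{T_Q}\le(1-2\gamma)\epsilon$ on $Q'$ for the norm $|\cdot|_{H_Q}$.
- **Step 3.** Join the roots of the sets $T_Q$ to $a_0$ by Lemma 2.1, with tolerance $\gamma\epsilon$.
- **Step 4.** Call $Q$ *bad* if the current gap exceeds $\epsilon$ somewhere on $Q$. If there are bad cubes, apply Lemma 7.2 to their union when $n\ge3$, and run Algorithm 1 when $n=2$.

*Explanations.* Step 4 guarantees a gap at most $\epsilon$ on $C$ for every $f\in\mathcal L$. For small $\epsilon$ we have $r\ge4\gamma^{-3/2}\sqrt\epsilon$. Since $H_Q\ge\gamma I$, the $H_Q$-ball of radius $2\sqrt\epsilon$ around any point of $Q$ then lies in $Q'$. So a cube treated in Step 2 is not bad if the inequality of Lemma 7.1 holds on $Q'$ with $H=H_Q$ and

$$2\beta\,\#T_Q\le\gamma\epsilon . \tag{11}$$

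**Theorem 7.3.** *Let $f\in\mathcal L$. Suppose that $n\ge3$, or that $n=2$ and $f$ is $C^2$ near $C$. Then*

$$\lim_{\epsilon\to0}\frac{N(f,\epsilon)}{\psi_n(\epsilon)}=\kappa_n\int_C\sqrt{\det D^2f(x)}\,dx .$$

*For each $\eta>0$ there are parameters, depending only on $n$ and $\eta$, with which Algorithm 2 uses at most*

$$\big(\kappa_n\Omega(f)+\eta+o(1)\big)\psi_n(\epsilon)$$

*queries on every such $f$, whatever subgradients are returned. The term $o(1)$ may depend on $f$.*

**Proof.** By Proposition 6.2, it suffices to prove the statement about the algorithm. Put $\lambda_\gamma=(1+\gamma)^n(1-2\gamma)^{-n/2}$. By scaling,

$$\#T_Q=\nu\Big(H_Q^{1/2}Q_0,\ \frac{(1-2\gamma)\epsilon}{(1+\gamma)^2r^2}\Big). \tag{12}$$

*The case $n=2$.* Uniformly in $Q$ and $x\in Q'$, we have $H_Q-D^2f(x)\to\gamma I$. So (11) holds with $\beta=0$ for small $\epsilon$, and no square is bad. Steps 1 and 3 take $O(r^{-2}+\epsilon^{-1}\log^2(1/r))=o(\psi_2(\epsilon))$ queries.

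Since $\log(r^2/\epsilon)\sim\log(1/\epsilon)$, Proposition 5.2 and (12) show that Step 2 takes

$$\Big(\lambda_\gamma\kappa_2\int_C\sqrt{\det(D^2f+\gamma I)}+o(1)\Big)\psi_2(\epsilon)$$

queries. For a positive semidefinite $2\times2$ matrix $H$,

$$\sqrt{\det(H+\gamma I)}\le\sqrt{\det H}+\sqrt{\gamma\operatorname{tr}H}+\gamma,\qquad\sqrt{\det H}\le\tfrac12\operatorname{tr}H .$$

By (10), the coefficient is therefore at most $\kappa_2\Omega(f)+\eta$ for a small $\gamma$ independent of $f$.

*The case $n\ge3$.* We choose $\Lambda$, $\gamma$ and $R$ in this order. Let $x\in C$ be regular, and let $Q$ be a cube containing it. As $\epsilon\to0$, we have $H_Q\to D^2f(x)+\gamma I$.

Suppose that $\|D^2f(x)\|<\Lambda-1$. For small $\epsilon$, we then have $D^2f(x)\le H_Q\le\Lambda I$. By (12), $\#T_Q$ stays bounded, and by (9) we can take $\beta=o(\epsilon)$. Thus (11) eventually holds.

By (10) and dominated convergence, the upper limit of the volume of the bad cubes is at most $c/(\Lambda-1)$. By Lemma 7.2, we can therefore fix $\Lambda$ so that Step 4 takes at most $(\eta/3+o(1))\epsilon^{-n/2}$ queries, for any choice of $\gamma$ and $R$.

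By Proposition 5.2 and (12), if $R$ is large in terms of $n$, $\Lambda$ and $\gamma$, then

$$\epsilon^{n/2}\,\#T_Q\le(1+\gamma)\lambda_\gamma\kappa_n|Q|\sqrt{\det H_Q}$$

for every cube of Step 2. The matrices involved are bounded, so Fatou's lemma for upper limits gives

$$\limsup_{\epsilon\to0}\epsilon^{n/2}\sum_Q\#T_Q\le(1+\gamma)\lambda_\gamma\kappa_n\int_{C\cap\{\|D^2f\|\le\Lambda\}}\sqrt{\det(D^2f+\gamma I)} .$$

By uniform continuity on $\{0\le H\le\Lambda I\}$, the right side is at most $\kappa_n\Omega(f)+\eta/3$ for a small $\gamma$ independent of $f$.

Finally, Steps 1 and 3 take at most $c(R^{-n}+R^{2-n}/\gamma)\epsilon^{-n/2}$ queries. This is at most $(\eta/3)\epsilon^{-n/2}$ for large $R$. □

## 8. Functions of one variable

On the line there is only one route from the root to a point, and the limit depends on the position of the root. Let $C=[\xi_-,\xi_+]$ and

$$\Omega_-=\int_{\xi_-}^{x_0}\sqrt{f''},\qquad\Omega_+=\int_{x_0}^{\xi_+}\sqrt{f''} .$$

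**Proposition 8.1.** *For every convex $f:\mathbb R\to\mathbb R$, we have $\epsilon N(f,\epsilon)\to\Omega_-^2+\Omega_+^2$ as $\epsilon\to0$.*

**Proof.** It suffices to count the pairs on the right of the root, the other side being symmetric. Assume $\xi_+>x_0$, since otherwise there is nothing to count.

Add a pair at $\xi_+$ to the sample. Order the pairs from the root to this one as $a_0,\dots,a_m$, increasingly in both coordinates. Passing through an intermediate pair never increases a sum of $D$. So by (1) and (2), the gap at $\xi_+$ is $\sum\omega_j$, where $\omega_j=\omega(a_{j-1},a_j)$. The integral of $\sqrt{f''}$ over the $j$-th interval is at most $\sqrt{\omega_j}$. Hence

$$\Omega_+^2\le m\sum\omega_j\le m\epsilon .$$

Conversely, take uniform partitions of $[x_0,\xi_+]$. The square roots of the difference quotients of the subgradients are bounded in $L^2$ and converge almost everywhere to $\sqrt{f''}$. Thus $\Sigma=\sum\sqrt{\omega_j}$ tends to $\Omega_+$ as the mesh tends to zero.

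Fix a partition, and divide each link with $\omega_j>0$ into $\lceil\Sigma\sqrt{\omega_j}/\epsilon\rceil$ parts. The total $\omega$-sum is then at most $\epsilon$, and so is the gap, by (3). The number of pairs is $\Sigma^2/\epsilon+O(1)$. □

## References

[1] A. Abdelkader, D. M. Mount: Convex approximation and the Hilbert geometry, arXiv:2607.28885.

[2] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount: Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459.

[3] M. Bernot, V. Caselles, J.-M. Morel: Optimal Transportation Networks, Lecture Notes in Mathematics 1955, Springer, Berlin (2009).

[4] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J. W. Siegel: Sampling and reconstruction of convex functions, arXiv:2606.04190.

[5] K. Böröczky, Jr.: Approximation of general smooth convex bodies, Adv. Math. 153 (2000) 325–341.

[6] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

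[7] W. Ford: Quantitative uniqueness of Kantorovich potentials, arXiv:2603.29595.

[8] P. Gaillard, S. Gerchinovitz, É. de Montbrun: Adaptive approximation of monotone functions, preprint (2023).

[9] P. M. Gruber: Asymptotic estimates for best and stepwise approximation of convex bodies I, Forum Math. 5 (1993) 281–297.

[10] B. Klartag: On convex perturbations with a bounded isotropic constant, Geom. Funct. Anal. 16 (2006) 1274–1290.

[11] D. Lambert, J.-P. Crouzeix, V. H. Nguyen, J.-J. Strodiot: Finite convex integration, J. Convex Analysis 11 (2004) 131–146.

[12] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[13] C. A. Rogers: A note on coverings, Mathematika 4 (1957) 1–6.

[14] G. Rote: The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992) 337–361.

[15] C. Villani: Optimal Transport, Old and New, Springer, Berlin (2009).
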